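# Distributed TD(0) with One Message per Agent: Linear Speedup for Any Number of Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study TD(0) with linear function approximation when $N$ agents take $T$ local steps and then communicate once. Averaging their iterates leaves an error term that no number of agents reduces. We show that one extra transition in each message removes this obstacle. The server corrects the average in a single pass over these transitions. For every $N$ and $T$, this recovers the centralized $1/\sqrt{T}$ and $1/T$ rates with $T$ replaced by $NT$. We also prove that the trade-off between message length and error in our dimension-free bound is optimal among all one-round protocols, up to logarithmic factors, unless the noise is very small.

## I. Introduction

Policy evaluation is often limited by how fast a simulator produces transitions, which makes it attractive to run many simulators side by side. Ideally, $N$ agents with $T$ transitions each would do as well as one agent with $NT$ transitions, while exchanging little more than a parameter vector.

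Liu and Olshevsky [1] showed that temporal difference (TD) learning [2] goes part of the way. Their agents run TD(0) separately and average once. Let $R$ be the initial distance to the solution, $\sigma^2$ the mean squared TD error at the solution, and $\gamma$ the discount factor. For $T\ge64/(1-\gamma)^2$, Theorem 1(b) of [1] bounds the value error by
$$\frac{R^2+2\sigma^2/N}{2\sqrt T}+\frac{4R^2+8\sigma^2}{(1-\gamma)T}.\tag{1}$$
Their Theorem 1(c) bounds the squared parameter error by $O(1/(NT))+O(1/T^2)$. Both bounds stop improving once $N$ is large. We ask whether a single round of short messages can avoid this.

### A. Related Literature

Convergence of linear TD was established in [3], and finite-time rates were given in [4], [5]. Step-sizes independent of $\gamma$ appear in [6], [7]. Kobeissi and Berthier [7] obtain a dimension-dependent $O(1/T)$ rate that does not depend on the conditioning of the features. Lee and Orabona [8] obtain both robust and fast rates along a Markov trajectory. These results concern a single agent.

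The closest successor of [1] is Tian, Paschalidis and Olshevsky [9]. It covers TD($\lambda$) and Markov sampling, and retains an $\tilde O(1/T^2)$ term independent of $N$. The federated methods of [10], [11] communicate repeatedly.

Outside reinforcement learning, one-shot averaging is analyzed in [12], [13], and in [14] with a server that holds its own sample. Lower bounds for one-round protocols are known for general convex losses [15] and for worst-case pairs of quadratics [16].

Our correction is a control-variate step of the type used in SVRG [17] and variance-reduced TD [18]. It is close to the distributed Newton-type corrections of [19]–[21], which spend a further round collecting gradients at a common point. We obtain that information from the telescoping identity behind Polyak–Juditsky averaging [22]. Our lower bound combines the van Trees inequality [23], the control of Fisher information by message length [24], and moment matching as in [25].

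### B. Our contributions

Suppose each agent appends $m$ transitions to its message. We prove a value error of order
$$\frac{R\sigma}{\sqrt{NT}}+\frac{R^2}{\sqrt{T(T+mN)}}.\tag{2}$$
The constant is universal: it does not involve $\gamma$, the dimension or the conditioning. There is no burn-in and no restriction on $N$. Already for $m=1$, the entire bound has a linear speedup, and so does our bound on the parameter error.

We then show that, for $\sigma\ge R/\sqrt T$, no one-round protocol with messages of comparable length improves on (2) by more than logarithmic factors, as long as (2) is below the trivial level $R^2$. The agents and the server may perform arbitrary computations.

## II. Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean or operator norm. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

### A. Markov Decision Processes

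Fix a policy in a finite MDP with rewards $r(s,a,s')$ and discount factor $\gamma\in(0,1)$. Let $P$ be the induced transition matrix.

**Assumption 1.** $P$ is irreducible and aperiodic.

Write $\pi$ for the stationary distribution. A *stationary transition* $(s,r,s')$ is obtained by drawing $s\sim\pi$ and following the policy for one step. For a function $V$ on states, set
$$\|V\|_D^2=E[V(s)^2],\qquad \|V\|_{\rm Dir}^2=\tfrac12E[(V(s)-V(s'))^2].$$

### B. Temporal Difference Learning

Values are approximated by $V_\theta(s)=\phi(s)^\top\theta$, where $\theta\in\mathbb R^K$.

**Assumption 2.** The $K$ features are linearly independent, and $\|\phi(s)\|\le1$ for all $s$.

For a stationary transition, abbreviate $\phi=\phi(s)$ and $d=\phi(s)-\gamma\phi(s')$. Let $\omega>0$ be the least eigenvalue of $E[\phi\phi^\top]$. The TD fixed point is $\theta^*=A^{-1}b$, where $A=E[\phi d^\top]$ and $b=E[r\phi]$.

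**Assumption 3.** The numbers $R,\sigma>0$ satisfy $\|\theta^*\|\le R$ and $E[(r-d^\top\theta^*)^2]\le\sigma^2$.

As in [1], the *value error* of $\theta$ is $f(\theta-\theta^*)$, where
$$f(x)=(1-\gamma)\|V_x\|_D^2+\gamma\|V_x\|_{\rm Dir}^2 .$$

### C. The Distributed Model

Each of $N$ agents draws at most $2T$ stationary transitions, independently across time and agents. In a *one-round protocol*, each agent sends one message computed from its own data, and a server maps the messages to an estimate. The state space, features, reward function and $\gamma$ are public. Shared and private randomness are allowed.

Fix an integer $0\le m\le T$ and put $n=mN$.

> **Algorithm 1: Parallel TD(0) with a correction pass** (step-sizes $\alpha,\beta$)
>
> 1. Agent $v$ starts from $\theta_v(0)=0$. For $t=0,\dots,T-1$ it draws a transition $(\phi,d,r)$ and sets
> $$\theta_v(t+1)=\theta_v(t)+\alpha\,(r-d^\top\theta_v(t))\,\phi .$$
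> 2. It sends $\hat\theta_v=\frac1T\sum_{t<T}\theta_v(t)$, the last iterate $\theta_v(T)$, and the pairs $(\phi,d)$ of $m$ fresh transitions.
> 3. The server forms $\hat\theta=\frac1N\sum_v\hat\theta_v$ and $g=\frac1{\alpha TN}\sum_v\theta_v(T)$.
> 4. If $\beta=0$, it returns $\theta^{\rm out}=\hat\theta$. Otherwise it lists the received pairs as $(\phi_i,d_i)_{0\le i<n}$, runs
> $$w_0=0,\qquad w_{i+1}=w_i+\beta\,(g-\phi_id_i^\top w_i),$$
> and returns $\theta^{\rm out}=\hat\theta+\frac1n\sum_{i<n}w_i$.

Up to scaling and indexing, step 3 computes the two averages returned by the algorithm of [1]. The second one estimates the residual $b-A\hat\theta$ of the first from all $NT$ transitions, although no agent has seen $\hat\theta$. Step 4 approximately solves $Aw=g$. Its sampling noise scales with the error of $\hat\theta$, which is why few transitions suffice.

*Distributed implementation.* A message contains $2(m+1)K$ numbers. Step 4 costs $O(mNK)$ operations, the same order as reading the messages. Unlike averaging, it is sequential. We measure speedup in transitions per agent.

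## III. Convergence Analyses of Our Method

Both of our upper bounds are expressed through
$$\Delta^2=\frac{\sigma^2}{NT}+\frac{R^2}{T(T+mN)} .$$

**Theorem 1.** *Let Assumptions 1–3 hold, and let $N,T\ge1$ and $0\le m\le T$.*

*(a) Take $\alpha=\min\{\frac14,\frac R\sigma\sqrt{N/T}\}$. Take $\beta=R/(8n\Delta)$ if $\alpha=\frac14$ and $n\ge T$, and $\beta=0$ otherwise. Then*
$$E\left[(1-\gamma)\|V_{\theta^{\rm out}}-V_{\theta^*}\|_D^2+\gamma\|V_{\theta^{\rm out}}-V_{\theta^*}\|_{\rm Dir}^2\right]\le88\,R\Delta .$$

*(b) Take $\alpha=\frac14$. Take $\beta=\frac14$ if $n\ge T$, and $\beta=0$ otherwise. Then*
$$E\|A\theta^{\rm out}-b\|^2\le C\Delta^2,\qquad E\|\theta^{\rm out}-\theta^*\|^2\le\frac{C\Delta^2}{(1-\gamma)^2\omega^2}.$$

With $m=1$ we have $\Delta^2\le(R^2+\sigma^2)/(NT)$. The value error in (a) and the parameter error in (b) are then at most
$$C\,\frac{R^2+\sigma^2}{\sqrt{NT}}\qquad\text{and}\qquad C\,\frac{R^2+\sigma^2}{(1-\gamma)^2\omega^2NT}.\tag{3}$$
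Neither bound in (3) requires tuning. The step-sizes in (b) are universal. Those in (a) depend on $R$ and $\sigma$ only through their ratio, and we may replace both numbers by $\max\{R,\sigma\}$.

Averaging the iterates alone cannot give (3). Consider two states, drawn uniformly and independently, with features $\pm(2T)^{-1/2}$ and rewards $r=dR$. Then $\theta^*=R$ and $A=1/(2T)$. For any step-sizes in $[0,1]$ we have $E\theta_v(t)\le R/2$ for all $t\le T$. Every fixed convex combination of iterates therefore has expected value error at least $R^2/(8T)$, whatever $N$ is.

The next theorem limits every one-round protocol.

**Theorem 2.** *Let $\gamma\in(0,1)$, $N,T,m\ge1$, $R>0$ and $\sigma\ge R/\sqrt T$. There exist a finite state space, features of some dimension $K$, and a reward function with the following property. For every one-round protocol with messages of $mK$ bits, there is a transition matrix for which Assumptions 1–3 hold and the output $\theta$ satisfies*
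$$Ef(\theta-\theta^*)\ge c\min\left\{R^2,\frac{R\sigma}{\sqrt{NT}}\right\}+\frac{c}{\log^6(2T)}\cdot\frac{R^2}{\sqrt{T(T+mN)}} .$$

The zero vector has value error at most $2R^2$, which accounts for the minimum. The first term holds even if all data are pooled. Ignoring logarithms, one round therefore attains the pooled rate $R\sigma/\sqrt{NT}$, uniformly over problems, if and only if
$$m+T/N\gtrsim R^2/\sigma^2 .$$

**Required accuracy and Markov sampling.** Theorem 2 counts bits, while Algorithm 1 sends real numbers. The following corollary reconciles the two. It also removes the i.i.d. assumption by the standard device of skipping samples (see, e.g., [11]). Let $\tau$ be the least $t$ with $\max_s\|P^t(s,\cdot)-\pi\|_{\rm TV}\le\frac14$.

**Corollary 1.** *Let $R_1=R$ in part (a) and $R_1=(R+\sigma)\sqrt{NT}$ in part (b). Let the server replace its output by $0$ whenever the norm exceeds $R_1(NT)^2$. Theorem 1 remains true, with larger universal constants, under either or both of the following changes.*

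*(i) Each message is rounded to $O((m+1)K\log(2NT))$ bits.*

*(ii) Each agent follows its own trajectory from an arbitrary state, and discards $\tau\lceil9\log_2(2NT)\rceil$ steps before each transition it uses.*

Under (ii), trajectories have length $O(\tau T\log(2NT))$. For $m=1$, the resulting parameter bound has no counterpart of the $N$-independent term in [9].

## IV. Proofs of Our Main Results

### A. The upper bounds

We start with elementary properties of $f$. The first identity is from [5].

**Proposition 1.** *For all $x$, we have $f(x)=x^\top Ax$ and*
$$(1-\gamma)\omega\|x\|^2\le f(x)\le2\|x\|^2,\qquad E\|\phi d^\top x\|^2\le2f(x).$$

*Proof.* Put $u=V_x(s)$ and $u'=V_x(s')$. These have the same law, so $f(x)=Eu^2-\gamma E[uu']=x^\top Ax$. The two-sided bound follows from this and the definition of $f$. Finally,
$$E\|\phi d^\top x\|^2\le E(u-\gamma u')^2=2f(x)-(1-\gamma^2)Eu^2.\qquad\blacksquare$$

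The next lemma serves both the agents and the server.

**Lemma 1.** *Let $(A_t,\zeta_t)$ be i.i.d., with $A_t$ distributed as $\phi d^\top$, $E\zeta_t=0$ and $E\|\zeta_t\|^2\le\nu^2$. Let $x_0$ be deterministic, $0<\alpha\le\frac14$, and $x_{t+1}=(I-\alpha A_t)x_t+\alpha\zeta_t$. Then*
$$E\|x_t\|^2+\alpha\sum_{j<t}Ef(x_j)\le\|x_0\|^2+2\alpha^2t\nu^2 .$$

*Proof.* By Proposition 1,
$$E[\|x_{t+1}\|^2\mid x_t]\le\|x_t\|^2-2\alpha f(x_t)+\alpha^2\big(2\nu^2+4f(x_t)\big).$$
Use $4\alpha^2\le\alpha$ and sum over $t$. ∎

Define
$$x=\hat\theta-\theta^*,\qquad \xi=g+Ax,\qquad G=2R^2+2\alpha^2T\sigma^2/N .$$
Thus $\xi$ is the error of $g$ as an estimate of $b-A\hat\theta$.

**Lemma 2.** *For $0<\alpha\le\frac14$,*
$$E\|x\|^2\le G,\qquad Ef(x)\le\frac G{\alpha T},\qquad E\|g\|^2\le\frac{3G}{\alpha^2T^2},\qquad E\|\xi\|^2\le\frac{4\sigma^2}{NT}+\frac{4R^2}{\alpha NT^2}.$$

*Proof.* The errors $x_v(t)=\theta_v(t)-\theta^*$ satisfy Lemma 1 with $\zeta=(r-d^\top\theta^*)\phi$ and $\nu=\sigma$. Their means are also the means of the recursion with $\zeta=0$. By Jensen's inequality, the means obey the bound of Lemma 1 with $\nu=0$.

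Let $\bar x(t)=\frac1N\sum_vx_v(t)$. The agents are i.i.d., so every positive semidefinite quadratic form $F$ satisfies
$$EF(\bar x(t))\le F(Ex_1(t))+\tfrac1NEF(x_1(t)).$$
Hence, for $t\le T$,
$$E\|\bar x(t)\|^2+\alpha\sum_{j<t}Ef(\bar x(j))\le R^2+\frac{R^2+2\alpha^2T\sigma^2}N\le G .$$
Convexity gives the first two claims. The third follows from $\alpha Tg=\bar x(T)+\theta^*$ and $2R^2\le G$.

By telescoping, $g$ is the average of all $NT$ update directions $(r-d^\top\theta_v(t))\phi$. Each direction has conditional mean $-Ax_v(t)$. So $\xi$ is an average of $NT$ orthogonal martingale differences, with second moments at most $2\sigma^2+4Ef(x_v(t))$. Lemma 1 now yields
$$E\|\xi\|^2\le\frac{2T\sigma^2+4R^2/\alpha+8\alpha T\sigma^2}{NT^2},$$
which implies the last claim. ∎

When $\alpha=\frac14$, the inequalities $T+n\le2NT$ and $T+n\le2\max\{T,n\}$ give
$$E\|\xi\|^2\le32\Delta^2,\qquad G\le4T\max\{T,n\}\,\Delta^2.\tag{4}$$
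If also $n\ge T$, then
$$Ef(x)\le16n\Delta^2.\tag{5}$$

**Lemma 3.** *Let $\alpha=\frac14$, $n\ge T$ and $0<\beta\le\frac14$. Put $e_i=x+w_i$. For all $i\le n$,*
$$E\|e_i\|^2+\beta\sum_{j<i}Ef(e_j)\le G':=2G+192\,(\beta n\Delta)^2 .$$

*Proof.* Condition on step 1. Then $x$ and $\xi$ are fixed, and the matrices $A_i=\phi_id_i^\top$ remain i.i.d. Since $g=\xi-Ax$,
$$e_{i+1}=(I-\beta A_i)e_i+\beta(A_i-A)x+\beta\xi .$$
Split $e_i=e_i'+e_i''$. Here $e'$ starts from $x$ and is driven by $(A_i-A)x$, while $e''$ starts from $0$ and is driven by $\xi$.

Lemma 1 applies to $e'$ with $\nu^2=2f(x)$, giving
$$E\|e_i'\|^2+\beta\sum_{j<i}Ef(e_j')\le\|x\|^2+4\beta^2nf(x).$$

For $e''$ we show by induction that
$$E\|e_i''\|^2+\beta\sum_{j<i}Ef(e_j'')\le\beta^2i^2\|\xi\|^2 .$$
The one-step estimate in Lemma 1 and the induction hypothesis give
$$E\|(I-\beta A_i)e_i''\|^2\le E\|e_i''\|^2-\beta Ef(e_i'')\le\beta^2i^2\|\xi\|^2.$$
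By Cauchy–Schwarz,
$$E\|e_{i+1}''\|^2\le E\|e_i''\|^2-\beta Ef(e_i'')+(2i+1)\beta^2\|\xi\|^2,$$
which completes the induction.

Add the two bounds at the cost of a factor $2$, remove the conditioning, and apply Lemma 2, (4) and (5). ∎

*Proof of Theorem 1.*

**Proof of part (a).** The choice of $\alpha$ ensures $G\le4R^2$. Suppose first that $\beta=0$, so that the expected error is at most $4R^2/(\alpha T)$. If $\alpha<\frac14$, this equals $4R\sigma/\sqrt{NT}\le4R\Delta$. If $\alpha=\frac14$ and $n<T$, it equals $16R^2/T\le16\sqrt2R\Delta$.

In the remaining case $n\ge T$. Then $\Delta\ge R/(\sqrt2n)$, and so $\beta\le\frac14$. Lemma 3 applies with $G'\le11R^2$. By convexity,
$$Ef(\theta^{\rm out}-\theta^*)\le G'/(\beta n)\le88R\Delta .$$

**Proof of part (b).** If $n<T$, then $A\theta^{\rm out}-b=\xi-g$. Lemma 2 and (4) give $E\|g\|^2\le192\Delta^2$ and $E\|\xi\|^2\le32\Delta^2$.

If $n\ge T$, summing the recursion in step 4 gives
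$$A\theta^{\rm out}-b=\xi-\frac{4(e_n-e_0)}n-\frac1n\sum_{i<n}(A_i-A)w_i .$$
By (4), $G'\le20n^2\Delta^2$. The first two terms therefore have second moment at most $C\Delta^2$. The last term is an average of martingale differences. Since $w_i=e_i-x$, its second moment is at most
$$\frac2{n^2}\sum_{i<n}Ef(w_i)\le\frac{16G'}{n^2}+\frac{4Ef(x)}n\le384\Delta^2 .$$

This proves the residual bound. The parameter bound follows because Proposition 1 implies $\|Ay\|\ge(1-\gamma)\omega\|y\|$ for all $y$. ∎

*Proof of Corollary 1.* Put $Q=NT$. By Lemmas 1–3, $\theta^{\rm out}$ and the $w_i$ have second moments at most $CR_1^2$. The vectors $\hat\theta_v$ and $\theta_v(T)$ have second moments at most $CNR_1^2$.

Let $\theta'$ be the modified output before truncation. We will couple it with $\theta^{\rm out}$ so that, for some event $\mathcal G$,
$$\Pr(\mathcal G^c)\le CQ^{-8},\qquad E[\|\theta'-\theta^{\rm out}\|^2\mathbf 1_{\mathcal G}]\le CR_1^2Q^{-4}.\tag{6}$$

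To see that (6) suffices, note that $f(y)$ and $\|Ay\|^2$ are positive semidefinite quadratic forms bounded by $4\|y\|^2$. On $\mathcal G^c$, the loss after truncation is at most $16R_1^2Q^4$. On $\mathcal G$, truncation occurs with probability at most $CQ^{-4}$ and then costs at most $4R^2$. The expected loss is thus at most twice the original one plus $CR_1^2Q^{-4}$. The extra term is $O(R\Delta)$ in (a) and $O(\Delta^2)$ in (b).

For (ii), recall that $\|P^{\ell\tau}(s,\cdot)-\pi\|_{\rm TV}\le2^{-\ell}$ [26, Section 4.5]. The retained transitions number at most $2Q$. They can therefore be coupled to equal i.i.d. stationary transitions, except with probability at most $Q^{-8}$.

For (i), Markov's inequality shows that all $\hat\theta_v$ and $\theta_v(T)$ have norm at most $R_1Q^5$, except with probability $CQ^{-8}$. Put $\epsilon=Q^{-3}$. Round vectors in this ball to an $\epsilon R_1$-net. Vectors outside it may be left unrounded in the analysis, since they occur only on $\mathcal G^c$. Round $\phi_i$ and $d_i$ to an $\epsilon$-net of the ball of radius $2$. Each vector then takes $O(K\log(2Q))$ bits.

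Rounding changes $\hat\theta$ by at most $\epsilon R_1$. When $\beta>0$, it changes $g$ by at most $4\epsilon R_1$ and each $A_i$ by at most $4\epsilon$. Let $u_i$ be the root mean square change in $w_i$. The change in $w_i$ is independent of $A_i$, and $I-\beta A_i$ is nonexpansive in mean square, so
$$u_{i+1}\le(1+\epsilon)u_i+C\epsilon R_1 .$$
As $n\le Q$, we get $u_i\le CR_1Q^{-2}$, which proves (6). ∎

### B. The lower bound

In our hard instance, the solution depends on a weighted sum of many unknown vectors. Each weight has a component that no single agent can predict from its data, so an agent cannot tell which combination of its observations to send. The following lemma supplies that component.

**Lemma 4.** *Let $q\ge1$ and $\iota+q\sim\mathrm{Binomial}(2q,\frac12)$. Then $E[(-1)^\iota F(\iota)]=0$ for every polynomial $F$ of degree less than $2q$, and*
$$\kappa:=E\left[\frac{(-1)^\iota}{2+\iota^2}\right]\ge\frac1{40\sqrt q}.$$

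*Proof.* The first expectation is a multiple of a finite difference of order $2q$. For the second, use the partial fraction expansion
$$\frac{(2q)!}{\prod_{j=-q}^q(z-j)}=\sum_{j=-q}^q\binom{2q}{q+j}\frac{(-1)^{q-j}}{z-j}.$$
Pairing $j$ with $-j$ and setting $z^2=-2$ gives
$$\kappa=\frac{4^{-q}\binom{2q}q}{2\prod_{j=1}^q(1+2/j^2)}.$$
The numerator is at least $1/(2\sqrt q)$. The product is at most $\sinh(\pi\sqrt2)/(\pi\sqrt2)<10$. ∎

*Proof of Theorem 2.* We build one family of instances for each term of the bound. The theorem follows by choosing the family with the larger term.

In both families there is one action, and $s'$ is drawn from $\pi$ independently of $s$. All states have positive probability, so Assumption 1 holds. We may assume that each agent sees $4T$ i.i.d. states.

Each state contains an independent uniform sign $\varsigma$ that multiplies both its features and its reward. Hence $E\phi=0$ and $A=E[\phi\phi^\top]$, so $\theta^*$ minimizes $E(r-\phi^\top\theta)^2$. By orthogonality,
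$$E(r-d^\top\theta^*)^2=E(r-\phi^\top\theta^*)^2+\gamma^2E(\phi^\top\theta^*)^2\le Er^2.\tag{7}$$

**Step 1: the statistical term.** Let $p=\min\{\frac12,\sigma/(8R\sqrt{NT})\}$ and $h=\pm R\sqrt p/\sigma$. Since $\sigma\ge R/\sqrt T$, we have $h^2\le\frac18$. A state is $(\varsigma,Y)$, where $Y$ equals $0,1,-1$ with probabilities $1-p$, $p(1+h)/2$, $p(1-h)/2$. Put $\phi=\varsigma|Y|$ and $r=\varsigma Y\sigma/\sqrt p$.

Then $A=p$ and $\theta^*=\pm R$, and Assumption 3 follows from (7). The Kullback–Leibler divergence between the two laws of the pooled data is at most $4NT\cdot3ph^2\le3/16$. By Pinsker's inequality, under one of these laws the estimate misses the sign of $\theta^*$ with probability at least $\frac13$. Its expected error is then at least $pR^2/3$.

**Step 2: the family for the communication term.** For a large universal constant $C_0\ge1$, set
$$k=8T,\qquad q=\lceil\log_2k\rceil,\qquad L=\left\lceil C_0\sqrt{qk(k+mN)}\right\rceil,$$
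$$\rho=\frac1{2(q^2+2)},\qquad \eta=\frac k{16L},\qquad r_0=\frac R{3\sqrt k},\qquad U=\frac{\rho^2\eta^2L}k .$$
A state is $(\varsigma,J,Y,X)\in\{\pm1\}\times[k]\times\{0,1,2\}\times\{\pm1\}^L$. With $\mathbf e_J$ the $J$-th basis vector of $\mathbb R^k$, put
$$\phi=\frac\varsigma{\sqrt2}\left(\mathbf 1_{Y\ne0}\,\mathbf e_J,\ \mathbf 1_{Y=1}\frac X{\sqrt L}\right),\qquad r=\varsigma r_0\mathbf 1_{Y=1}.$$
Assumption 2 holds with $K=k+L\le2L$, and $Er^2\le\sigma^2$.

The law of a state has parameters $\iota\in\{-q,\dots,q\}^k$ and $H\in[-\eta,\eta]^{k\times L}$. The index $J$ is uniform. Given $J=i$, the variables $Y,X_1,\dots,X_L$ are independent, with
$$\Pr(Y=1)=p_i:=\rho(1+\iota_i^2),\qquad \Pr(Y=2)=\rho,\qquad EX_j=H_{ij}.$$

We draw all parameters independently. Each $\iota_i$ has the law in Lemma 4. Each $H_{ij}$ has density $\eta^{-1}\cos^2(\pi h/(2\eta))$, whose Fisher information is $\pi^2/\eta^2$.

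Let $\mathcal E=\{\|H\|\le8\eta\sqrt L\}$. The norm $\|H\|$ is at most twice the maximum of $y^\top Hz$ over $\frac14$-nets of the two unit spheres, which can be chosen with at most $9^k$ and $9^L$ points [27, Chapter 4]. Hoeffding's inequality gives
$$\Pr(\mathcal E^c)\le9^{k+L}e^{-8L}\le e^{-3L}.$$

**Step 3: reduction to a linear functional of $H$.** Write $\theta=\sqrt2r_0(y,\sqrt Lz)$, and let $H_i$ be row $i$ of $H$. Then
$$E(r-\phi^\top\theta)^2=\frac{r_0^2}k\sum_i\Big[p_i(1-y_i-H_iz)^2+\rho y_i^2+p_i\sum_j(1-H_{ij}^2)z_j^2\Big].$$
The minimum over $y_i$ is attained at $y_i=\frac{p_i}{p_i+\rho}(1-H_iz)$. Define
$$\lambda_i=\frac{\rho p_i}{p_i+\rho}=\rho-\frac\rho{2+\iota_i^2},\qquad \psi=\frac{H^\top\lambda}k,$$
$$M=\frac1k\sum_i\left[p_i\,\mathrm{diag}_j(1-H_{ij}^2)+\lambda_iH_i^\top H_i\right].$$
Eliminating $y$ shows that
$$Mz^*=\psi,\qquad f(\theta-\theta^*)\ge r_0^2(z-z^*)^\top M(z-z^*).\tag{8}$$

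Let $\bar p=\frac1k\sum_ip_i\in[\rho,\frac12]$. On $\mathcal E$, using $0\le\lambda_i\le\rho$ and $64\eta^2L/k=4\eta$, we have
$$M\succeq\tfrac12\bar pI,\qquad \|M-\bar pI\|\le4\eta\bar p,\qquad \|\psi\|\le8\sqrt U .$$
It follows that $\|z^*\|\le16\sqrt U/\bar p\le\sqrt{k/L}$ and $\|y^*\|\le\sqrt k+\|Hz^*\|\le\frac32\sqrt k$. Thus $\|\theta^*\|^2\le\frac{13}2kr_0^2\le R^2$. Together with (7), this shows that Assumption 3 holds on $\mathcal E$. Also, on $\mathcal E$,
$$\|\bar pz^*-\psi\|\le64\eta\sqrt U.$$

Suppose a protocol has expected value error at most $\varepsilon$ on every instance satisfying Assumptions 1–3. Let $z$ be the second block of its output. Let $\hat\psi$ be the projection of $\bar pz$ onto the cube $[-\rho\eta,\rho\eta]^L$, which always contains $\psi$. On $\mathcal E$, (8) gives
$$\|\hat\psi-\psi\|^2\le2f(\theta-\theta^*)/r_0^2+2^{13}\eta^2U .$$
Off $\mathcal E$, we have $\|\hat\psi-\psi\|^2\le4kU$. Since $4ke^{-3L}\le L^{-2}\le4\eta^2$, averaging over the prior yields
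$$E\|\hat\psi-\psi\|^2\le2\varepsilon/r_0^2+2^{14}\eta^2U.\tag{9}$$

**Step 4: the information in one message.** In Steps 4 and 5 we condition on the protocol's random seeds. Let $W_v$ be the message of agent $v$, and let $Z_v$ collect the variables $(\varsigma_t,J_t,Y_t)$ of its $4T$ states. Put $\chi_i=(-1)^{\iota_i}$, and define the directional derivative
$$\partial_j=\sum_i\chi_i\frac{\partial}{\partial H_{ij}}.$$
The score of the message in this direction is
$$S_{vj}=\partial_j\log\Pr(W_v\mid Z_v,H)=\sum_t\chi_{J_t}a_{tj},\qquad a_{tj}=E\left[\frac{X_{tj}-H_{J_tj}}{1-H_{J_tj}^2}\,\middle|\,W_v,Z_v,H\right].$$

Given $(Z_v,H)$, the bits $X_{tj}$ are independent. Their mutual informations with $W_v$ therefore sum to at most $mK\log2$. Pinsker's inequality gives
$$\sum_{t,j}Ea_{tj}^2\le\frac{2mK\log2}{(1-\eta^2)^2}\le4mL.\tag{10}$$

Call an index $i$ *light* if it occurs fewer than $q$ times among the $J_t$, and *heavy* otherwise. Given $Z_v$, the $\iota_i$ are independent of one another, and $\iota$ is independent of $H$, the agent's bits $X_{tj}$, and $W_v$.

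For a light index, the likelihood of $\iota_i$ is a polynomial of degree at most $2(q-1)$. Lemma 4 then shows that $E[\chi_i\mid Z_v]=0$. Cross terms between different light indices vanish. By Cauchy–Schwarz within each index, the light part of $S_{vj}$ has second moment at most $q\sum_tEa_{tj}^2$.

A given draw has a heavy index with probability at most $(4T/k)^{q-1}\le1/(4T)$. The expected number of such draws is at most one. By conditional Jensen and the conditional independence of the $X_{tj}$, the heavy part of $S_{vj}$ has second moment at most $1/(1-\eta^2)\le2$.

Combining the two parts with (10), and using $q\ge3$, we obtain
$$\sum_jES_{vj}^2\le8qmL+4L\le10qmL.\tag{11}$$

**Step 5: the van Trees argument.** Let $S_j$ be $\partial_j$ applied to the logarithm of the joint density of $(H,W_1,\dots,W_N)$ given $(\iota,Z_1,\dots,Z_N)$. It is the sum of the prior's score and the $S_{vj}$. The latter are centered and independent given $(H,\iota,Z_1,\dots,Z_N)$. Our choice of $L$ ensures $qmN\le k/\eta^2$, so (11) gives
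$$\sum_jES_j^2\le L\left(\frac{\pi^2k}{\eta^2}+10qmN\right)\le\frac{20Lk}{\eta^2}.$$

The estimate $\hat\psi$ is a function of $\iota$ and the messages, and the prior density vanishes at $\pm\eta$. Integration by parts and Lemma 4 give
$$E[(\hat\psi_j-\psi_j)S_j]=E[\partial_j\psi_j]=E[\chi_1\lambda_1]=-\rho\kappa .$$
Summing over $j$ and applying Cauchy–Schwarz,
$$E\|\hat\psi-\psi\|^2\ge\frac{(L\rho\kappa)^2}{20Lk/\eta^2}=\frac{\kappa^2U}{20}.\tag{12}$$
This holds for every value of the seeds, and hence on average.

Finally, $\eta^2\le1/(256C_0^2q)$ and $\kappa^2\ge1/(1600q)$. A large enough $C_0$ thus makes $2^{14}\eta^2\le\kappa^2/40$. Comparing (9) with (12),
$$\varepsilon\ge\frac{r_0^2\kappa^2U}{80}\ge\frac{c\rho^2\kappa^2R^2}L\ge\frac{cR^2}{q^{11/2}\sqrt{T(T+mN)}}.$$
Since $q\le C\log(2T)$, the theorem follows. ∎

## V. Conclusion

One additional transition per agent gives parallel TD(0) a linear speedup for every number of agents and every run length, in one round of communication. For $\sigma\ge R/\sqrt T$, the resulting trade-off between message length and value error is optimal up to logarithms.

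This optimality is a worst-case statement. The hard instance has dimension of order $\sqrt{T(T+mN)\log(2T)}$ and exponentially many states, so better rates may be possible for small or well-conditioned problems. We have not determined the exact logarithmic factors or the optimal rate for $\sigma<R/\sqrt T$. Whether the correction pass extends to nonlinear updates such as Q-learning is also open.
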